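# Sample-optimal estimation of bisimulation metrics needs the memory of a model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics between Markov chains can be estimated from streams of transitions, with no knowledge of the transition kernels. We ask whether this can be done without the memory needed to store those kernels. For value estimation and control, such model-free methods exist and lose essentially nothing in sample complexity. We prove that bisimulation metrics are different. Fix any discount factor and any $\delta>0$. An algorithm that estimates the distance between two $n$-state chains to accuracy $n^{-\delta}$, using $N$ samples and $S$ bits of memory, must satisfy $S(1+N/n^2)^3\ge n^{2-\delta}$. This holds even if one chain is known and computation is free. The optimal sample exponent is $2$, so every algorithm attaining it needs memory $n^{2-o(1)}$, which is tight. The proof rests on a general theorem that turns moment matching into memory lower bounds for streams long enough to learn the entire distribution.

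## 1 Introduction

Bisimulation metrics compare stochastic processes through their rewards and dynamics (Ferns et al., 2004), and are widely used as objectives for representation learning (Castro, 2020; Zhang et al., 2021). Calo et al. (2024) identified them with optimal-transport distances between Markov chains. Calo et al. (2025) then gave a stochastic primal-dual method, SOMCOT, that estimates them from sample streams. For $n$-state chains and a fixed discount factor, it reaches accuracy $\varepsilon$ after $\widetilde O(n^3/\varepsilon^2)$ samples and never estimates a transition kernel. However, it stores $n^4$ numbers. Follow-up work names memory and per-iteration cost as the reasons it is confined to a few hundred states (Calo et al., 2026).

In reinforcement learning (RL), saving memory is the formal meaning of avoiding a model. An algorithm is called *model-free* if it uses asymptotically less space than a transition kernel (Strehl et al., 2006; Jin et al., 2018). In tabular RL this restriction is compatible with near-optimal statistical guarantees (Zhang et al., 2020). The distance between two chains is a single number, so one may hope for the same here.

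In this paper, we show that this is impossible. For every fixed discount factor and every $\delta>0$, estimating the distance to accuracy $n^{-\delta}$ from $N$ samples with $S$ bits requires

$$S\,\bigl(1+N/n^2\bigr)^3\ \ge\ n^{2-\delta}.$$

Suppose that an algorithm uses $n^a\,\mathrm{poly}(1/\varepsilon)$ bits and $n^b\,\mathrm{poly}(1/\varepsilon)$ samples. It follows that

$$b\ge 2\qquad\text{and}\qquad a+3b\ge 8 .$$

Counting transitions achieves $(a,b)=(2,2)$. Thus any polynomial saving in memory over the empirical model costs a polynomial factor in samples. For example, a method that keeps polylogarithmically many bits per state needs $n^{7/3-o(1)}$ samples. The result concerns the usual reward-difference cost, and it covers both independent transitions and single trajectories.

Memory lower bounds for inference have a substantial literature, surveyed by Berg et al. (2024). Our problem lies in a regime that is difficult for its methods. A transition takes only $D=n^2$ values, and we need a lower bound of $D^{1+\Omega(1)}$ samples, far more than it takes to learn their distribution. The bounds of Raz (2016) and Garg et al. (2020) stay below the number of possible observations. Those of Diakonikolas et al. (2019) for uniformity testing do not exceed $D\,\mathrm{poly}(1/\varepsilon)$. The closest results are the superlinear bounds of Raz and Zhan (2020) and Dinur (2024) for computing a function from randomly sampled input bits. These are stated in terms of sensitivity, so they need individual bits to change the answer. A bisimulation metric is Lipschitz in the sampling distribution, and an entry of mass $1/D$ has a negligible effect on it.

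Our first ingredient is a lower-bound method that tolerates this robustness. It starts from any two priors with the same low-order marginals, a condition studied as *bounded indistinguishability* by Bogdanov et al. (2016), and produces a memory–sample tradeoff. Its proof truncates the algorithm to low-order terms as the stream progresses, in the spirit of Forbes and Kelley (2018). The truncation error is controlled by the known spectrum of Dirichlet–multinomial sampling (Diaconis et al., 2008; Khare and Zhou, 2009).

Our second ingredient is a pair of $n$-state chains whose distance separates two priors that agree on every set of nearly $n^2$ coordinates. The coupling acts as the prover in a sumcheck protocol (Lund et al., 1992; Meir, 2013). Encoding a prover's message as the difference of two coupled random variables also appears in the preprint *The complexity of causal distance between randomized computations* (2026), which studies computational hardness. The additional difficulty here is that a chain with $n$ states cannot remember an address in a table of size nearly $n^2$. We let each chain remember half of the address, and retrieve the entry in one transport step.

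Section 2 defines the problem. Section 3 presents the two ingredients, and Section 4 combines them. Section 5 discusses what remains open. The remaining proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$, $\Delta_{\mathcal S}$ for the distributions on a finite set $\mathcal S$, and $\mathrm{TV}$ for total variation distance. For a prime $q$, $\mathbb F_q$ is the field with $q$ elements and $\mathbb F_q^*=\mathbb F_q\setminus\{0\}$.

## 2 Preliminaries

Let $M_{\mathcal X}=(\mathcal X,P_{\mathcal X},x_0)$ and $M_{\mathcal Y}=(\mathcal Y,P_{\mathcal Y},y_0)$ be finite Markov chains. Each state has a known reward $r(\cdot)\in[0,1]$, and the ground cost is $c(x,y)=|r(x)-r(y)|$. A *bicausal coupling* is a process $(X_t,Y_t)$ started at $(x_0,y_0)$ in which, given the joint past up to time $t$, the state $X_{t+1}$ has law $P_{\mathcal X}(\cdot|X_t)$ and $Y_{t+1}$ has law $P_{\mathcal Y}(\cdot|Y_t)$. For $\gamma\in(0,1)$, the normalized bisimulation metric is

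$$d_\gamma(M_{\mathcal X},M_{\mathcal Y})=(1-\gamma)\inf\ \mathbb E\sum_{t\ge0}\gamma^t c(X_t,Y_t),$$

where the infimum is over bicausal couplings.

In each round, an algorithm observes one transition of each chain. The two chains are sampled independently, in one of two ways:

- In an *occupancy stream*, as in Calo et al. (2025), the transitions are independent draws from $\nu_{\mathcal X}(x,x')=(1-\gamma)\sum_t\gamma^t\,\mathbb P[X_t=x,X_{t+1}=x']$ and from the analogous $\nu_{\mathcal Y}$.
- In a *trajectory stream*, they are the consecutive transitions of one run of each chain.

An **$(N,S)$-algorithm**, with $S\ge1$, reads $N$ observations and has at most $2^S$ memory states. In each round it applies an arbitrary randomized map, which may depend on the round, to its memory and the new observation. Its output is a randomized function of the final memory. Only the memory carried between rounds is charged. For a method trained online, this includes its parameters, optimizer state and replay buffer.

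The following routine perturbation bound, proved in Appendix C, is our benchmark.

**Proposition 1.** *Let $|\mathcal X|,|\mathcal Y|\le n$. Given an occupancy stream of length $N\ge 36n^2/((1-\gamma)^2\varepsilon^2)$, the distance between the empirical chains is within $\varepsilon$ of $d_\gamma$ with probability at least $2/3$. The transition counts occupy $2n^2\lceil\log_2(N+1)\rceil$ bits.*

## 3 Hard instances for sample streams

We first describe a streaming problem that is hard with little memory, and then embed it in a pair of Markov chains.

### 3.1 From moment matching to memory lower bounds

Fix a prime $q$, an integer $\ell\ge5$, and a noise level $\kappa\in(0,1/q]$. We encode a symbol $a\in\mathbb F_q$ by $\ell$ random distributions $\theta_1,\dots,\theta_\ell\in\Delta_{\mathbb F_q}$, called its *shares*:

1. Draw $\xi\in\mathbb F_q^\ell$ uniformly subject to $\sum_k\xi_k=a$.
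2. With probability $1-\kappa$ set $\xi'=\xi$. Otherwise draw $\xi'$ uniformly from $\mathbb F_q^\ell$.
3. Independently for each $k$, draw $\theta_k$ from the Dirichlet law with parameter $1+\kappa$ at $\xi'_k$ and $\kappa$ at every other symbol.

Let $\pi_a$ be the law of $(\theta_1,\dots,\theta_\ell)$. Each share is close to a point mass, since

$$\mathbb E[1-\theta_k(\xi_k)]\le\kappa+(q-1)\kappa=q\kappa. \tag{1}$$

For $z\in\mathbb F_q^D$, let $\pi_z=\bigotimes_{j}\pi_{z_j}$. Given $\theta=(\theta_{j,k})$, the **share stream** consists of independent samples $(j,k,\sigma)$, where $(j,k)$ is uniform on $[D]\times[\ell]$ and $\sigma\sim\theta_{j,k}$. The parameter $\theta$ is drawn once and stays fixed throughout the stream.

For an integer $K\le D$, two laws on $\mathbb F_q^D$ are *$K$-wise indistinguishable* if their marginals agree on every set of at most $K$ coordinates.

**Theorem 1.** *Let $D$ be sufficiently large in terms of $\ell$, and let $\mu_0,\mu_1$ be $K$-wise indistinguishable. In experiment $i\in\{0,1\}$, draw $z\sim\mu_i$ and $\theta\sim\pi_z$, and run an $(N,S)$-algorithm on the share stream. If its acceptance probabilities in the two experiments differ by at least $1/4$, then*

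$$S\,(1+N/D)^3\ \ge\ 10^{-3}\,\kappa^2K\,D^{-12/\ell}.$$

The proof is in Appendix A. We cut the stream into blocks slightly shorter than $D$, so that no block contains all the shares of any symbol. To depend on $z_j$, the algorithm must then carry a dependence on the shares of $z_j$ across a block boundary. The Dirichlet noise makes high-order dependence on $\theta$ exponentially weak. With few memory states, we can therefore discard all high-order terms at every boundary. What remains is a sum of terms that each involve few coordinates of $z$, and such a sum cannot separate $\mu_0$ from $\mu_1$.

### 3.2 Two chains that check a sum

Fix an integer $m\ge2$, a prime $q\ge\max\{(4m)^m,\gamma^{-6}\}$, and $\ell=8m$. The growing parameter is an even integer $h$, and we put $Q=q^h$. Implied constants may depend on $m$, $q$ and $\gamma$.

**The code.** Let $G=\mathbb F_q^m$, and let $\mathcal C$ be the space of functions $G\to\mathbb F_q$ given by polynomials of total degree at most $q-2$. Fix $A\subset\mathbb F_q$ of size $\lfloor q/(2m)\rfloor$ and set $H=A^m$, so that $|H|\ge(q/4m)^m\ge q^{m-1}$. Let $\mathcal Z$ be the space of functions $G^{2h}\to\mathbb F_q$ that belong to $\mathcal C$ in each of their $2h$ arguments. Define

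$$\lambda(\alpha)=\sum_{g\in H}\alpha(g)\quad(\alpha\in\mathcal C),\qquad \Lambda(z)=\sum_{j\in H^{2h}}z(j)\quad(z\in\mathcal Z).$$

We view $z$ as a word of length $D=Q^{2m}$, indexed by pairs $j=(v,w)\in G^h\times G^h$.

**Lemma 1.** *The functionals $\lambda$ and $\Lambda$ are nonzero. The uniform laws $\mu_0$ on $\{z\in\mathcal Z:\Lambda(z)=0\}$ and $\mu_1$ on $\{z\in\mathcal Z:\Lambda(z)=1\}$ are $(Q^{2m-2}-1)$-wise indistinguishable.*

We now define a chain $M^\theta_{\mathcal X}$ for every array $\theta=(\theta_{j,k})$, and a fixed chain $M_{\mathcal Y}$. Both return to their initial states every $T=6h+4$ steps. A state records the time modulo $T$ and the data listed below. Put $\rho=1/|G|$, and assign distinct rewards from $\{\rho,2\rho,\dots,1\}$ to the points of $G$. A state that *displays* $g\in G$ records $g$ and has its reward. All other rewards are zero unless specified.

**Phase 1: reducing the sum to one entry (times $0,\dots,4h$).** Each chain has a register in $\mathbb F_q$, initially $0$. For $i=1,\dots,2h$, it does the following:

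- At time $2i-1$, it draws $\alpha$ uniformly among the elements of $\mathcal C$ for which $\lambda(\alpha)$ equals its register.
- At time $2i$, it draws and displays a uniform $g\in G$, sets its register to $\alpha(g)$, and forgets $\alpha$.

The first chain remembers its first $h$ displayed points, as $v\in G^h$. The second remembers its last $h$, as $w\in G^h$. We call their final registers $a$ and $b$, respectively.

**Phase 2: reading the entry (times $4h+1$ and $4h+2$).** Let $L=\ell(q-1)^h$. List the elements of $(\mathbb F_q^*)^h\times[\ell]$ as $(t_l,k_l)_{l\in[L]}$, so that consecutive vectors $t_l$ differ in at most one coordinate. A reflected Gray code gives such a list. Set $t_0=t_1$. Write $t\odot u$ for the result of multiplying each of the $h$ components of $u\in G^h$ by the corresponding entry of $t$. With entrywise division, define the bijections

$$\tau_{l,w}(u)=w+(t_l/t_{l-1})\odot(u-w),\qquad u\in G^h .$$

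A *node* is a triple in $\{0,\dots,2L+2\}\times G^h\times\mathbb F_q$, whose first entry is its *layer*. At time $4h+1$, each chain chooses uniformly among the following $(qL+1)Q^m$ slots. It moves to the corresponding edge and forgets everything else.

| Slot | Edge of $M^\theta_{\mathcal X}$ | Edge of $M_{\mathcal Y}$ |
|---|---|---|
| $u\in G^h$ | source $\{(0,u,a),(1,u,a)\}$ | sink $\{(2L+1,u,b),(2L+2,u,b)\}$ |
| $(l,u,s)\in[L]\times G^h\times\mathbb F_q$ | $\{(2l,u,s),(2l+1,u,s+\sigma)\}$, where $\sigma\sim\theta_{(v,u),k_l}$ | $\{(2l-1,u,s),(2l,\tau_{l,w}(u),s)\}$ |

At time $4h+2$, each chain moves to a uniformly chosen endpoint of its edge.

**Phase 3: comparing the nodes (times $4h+3,\dots,6h+3$).** Give the nodes distinct names in $G^{2h}=\mathbb F_q^{2mh}$, all with first coordinate $1$. This is possible for large $h$, since there are $O(Q^{m+1})$ nodes and $Q^{2m}/q$ such names. A chain at the node named $(\chi_1,\dots,\chi_{2h})$ remembers that node and displays $2h$ independent uniform points $g_1,\dots,g_{2h}$, keeping the running sum $\sum_i\langle g_i,\chi_i\rangle\in\mathbb F_q$. At time $6h+3$, its reward is $\rho$ if the sum is zero, and $0$ otherwise.

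**Proposition 2.** *For all sufficiently large even $h$, the construction has the following properties.*

**(a)** *Both chains have $O(Q^{m+1})$ states. Only the kernel of the first chain depends on $\theta$.*

**(b)** *One period of $M^\theta_{\mathcal X}$ can be generated from one sample of the share stream, without knowing $\theta$.*

**(c)** *There are numbers $\omega=\Omega(Q^{-1})$ and $\zeta=\Omega(Q^{-3})$, with $\zeta\le1$, such that the following holds for every $\theta$. Let $z\in\mathcal Z$, let $\xi$ satisfy $\sum_k\xi_{j,k}=z(j)$ for all $j$, and put $\mathrm{err}=\frac1{D\ell}\sum_{j,k}(1-\theta_{j,k}(\xi_{j,k}))$. Then*

$$\begin{aligned}
\Lambda(z)=0&\ \Longrightarrow\ d_\gamma(M^\theta_{\mathcal X},M_{\mathcal Y})\le\omega\,(\tfrac12+\mathrm{err}),\\
\Lambda(z)\ne0&\ \Longrightarrow\ d_\gamma(M^\theta_{\mathcal X},M_{\mathcal Y})\ge\omega\,(\tfrac12+\zeta-\mathrm{err}).
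\end{aligned}$$

Lemma 1 and Proposition 2 are proved in Appendix B.

## 4 Analysis

We can now state and prove the main result.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\delta>0$. For every sufficiently large $n$, there are state spaces of size at most $n$, rewards, initial states and a kernel $P_{\mathcal Y}$ with the following property. Suppose that an $(N,S)$-algorithm, which may depend on all of these, reads an occupancy stream or a trajectory stream. If, for every $P_{\mathcal X}$, it estimates $d_\gamma(M_{\mathcal X},M_{\mathcal Y})$ within $n^{-\delta}$ with probability at least $2/3$, then*

$$S\,\bigl(1+N/n^2\bigr)^3\ \ge\ n^{2-\delta}.$$

*Proof.* Choose $m\ge2$ with $19/(m+1)<\delta$, and choose $q$ and $\ell$ as in Section 3.2. Let $C_0Q^{m+1}$ be the bound in Proposition 2(a), and take the largest even $h$ with $C_0Q^{m+1}\le n$. Then $n=\Theta(Q^{m+1})$.

Set $\kappa=\zeta/(400q)$. Draw $z\sim\mu_i$, with $\mu_i$ as in Lemma 1, and draw $\theta\sim\pi_z$ together with the vectors $\xi$ used to generate it. By (1) and Markov's inequality, $\mathrm{err}\le\zeta/4$ with probability at least $0.99$. On this event, the distance is at most $\omega(\frac12+\frac\zeta4)$ if $i=0$, and at least $\omega(\frac12+\frac{3\zeta}4)$ if $i=1$.

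For large $n$, we have $n^{-\delta}<\omega\zeta/4$, because $\omega\zeta=\Omega(Q^{-4})$. Comparing the estimate with $\omega(\frac12+\frac\zeta2)$ therefore recovers $i$ with probability at least $2/3-0.01$ in each experiment. The two acceptance probabilities differ by more than $1/4$.

This test can be run on the share stream with no additional memory. From each share sample, generate a period of $M^\theta_{\mathcal X}$ by Proposition 2(b), and generate an independent period of $M_{\mathcal Y}$. For a trajectory stream, feed both periods to the algorithm within a single update. For an occupancy stream, draw for each chain a time $t$ with probability $(1-\gamma)\gamma^t$, and feed it the transition at time $t\bmod T$. In both cases, at most $N$ share samples are used.

Apply Theorem 1 with $K=Q^{2m-2}-1$, $\kappa=\Omega(Q^{-3})$ and $D^{12/\ell}=Q^3$. It gives

$$S(1+N/D)^3=\Omega(Q^{2m-11}).$$

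Since $n^2=\Theta(Q^2D)$, we have $1+N/D=O\bigl(Q^2(1+N/n^2)\bigr)$. Hence

$$S(1+N/n^2)^3=\Omega(Q^{2m-17})=\Omega\bigl(n^{2-19/(m+1)}\bigr),$$

which exceeds $n^{2-\delta}$ for large $n$. ∎

**Corollary 1.** *Fix $\gamma$. Suppose that, for some constant $C$ and all $n$ and $\varepsilon$, the distance between chains with at most $n$ states can be estimated within $\varepsilon$, with probability $2/3$, using $O(n^a\varepsilon^{-C})$ bits and $O(n^b\varepsilon^{-C})$ samples. Then $b\ge2$ and $a+3b\ge8$.*

*Proof.* Take $\varepsilon=n^{-\delta}$ in Theorem 2, compare exponents, and let $\delta\to0$. This gives $a+3\max\{b-2,0\}\ge2$. Any algorithm can be replaced by one that stores its entire stream in $O(N\log n)$ bits, so the same inequality holds with $b$ in place of $a$. That forces $b\ge2$, and the first inequality becomes $a+3b\ge8$. ∎

By Proposition 1, the corner $(2,2)$ is attained for occupancy streams, up to a logarithmic factor in memory. The empirical model thus has the optimal sample exponent, and also the optimal memory exponent among all estimators with that sample exponent.

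## 5 Discussion

The $n^4$ memory of SOMCOT can be reduced to about $n^2$ by counting transitions. Theorem 2 shows that no reformulation, sketch or parametrization can go polynomially below this for all chains while keeping the optimal sample exponent. Function approximation may still help on structured problems. A guarantee of that kind must use an assumption on the chains, even when computation is free.

The theorem is tight at the optimal sample exponent, but we do not know the tradeoff away from that point. In particular, we do not claim that the cube is optimal. The proof also uses accuracy $n^{-\delta}$. This excludes every polynomial dependence on $1/\varepsilon$, but leaves open the case where both $\varepsilon$ and $\gamma$ are constant. Finally, the argument relies on the algorithm being unable to choose its samples. With a generative model, it could read $z$ one row at a time.

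Theorem 1 is not specific to Markov chains. For example, take a linear code of length $D+1$ over a fixed prime field, with distance and dual distance $\Omega(D)$, and hide the last symbol of a random codeword. For a small constant $\kappa$, that symbol can be decoded from $O(D)$ share samples of the other symbols. With $D^{1-\Omega(1)}$ bits and $\ell$ a large enough constant, Theorem 1 shows that it takes $D^{1+\Omega(1)}$ samples. It would be interesting to find other natural functionals that behave this way.

## References

- S. Aaronson and A. Wigderson (2009). Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*.
- D. Beaver and J. Feigenbaum (1990). Hiding instances in multioracle queries. *STACS*.
- T. Berg, O. Ordentlich and O. Shayevitz (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
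- S. Calo, A. Jonsson, G. Neu, L. Schwartz and J. Segovia-Aguas (2024). Bisimulation metrics are optimal transport distances, and can be computed efficiently. *NeurIPS*.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz and J. Segovia-Aguas (2025). Distances for Markov chains from sample streams. arXiv:2505.18005.
- S. Calo, A. Zhang, J. Segovia-Aguas and A. Jonsson (2026). Differentiating bisimulation metrics: a framework for parametric Markov chain fitting via bicausal optimal transport. arXiv:2609.37239.
- P. S. Castro (2020). Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*.
- A. Chiesa, M. Forbes and N. Spooner (2017). A zero knowledge sumcheck and its applications. arXiv:1704.02086.
- *The complexity of causal distance between randomized computations* (2026). arXiv:2612.12708.
- P. Diaconis, K. Khare and L. Saloff-Coste (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.*
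- I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao (2019). Communication and memory efficient testing of discrete distributions. *COLT*.
- I. Dinur (2024). Time-space lower bounds for bounded-error computation in the random-query model. *SODA*.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.*
- N. Ferns, P. Panangaden and D. Precup (2004). Metrics for finite Markov decision processes. *UAI*.
- M. Forbes and Z. Kelley (2018). Pseudorandom generators for read-once branching programs, in any order. *FOCS*.
- S. Garg, P. Kothari and R. Raz (2020). Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. arXiv:2002.07235.
- R. Holley and D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*
- C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
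- K. Khare and H. Zhou (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.*
- C. Lund, L. Fortnow, H. Karloff and N. Nisan (1992). Algebraic methods for interactive proof systems. *J. ACM*.
- O. Meir (2013). IP = PSPACE using error-correcting codes. *SIAM J. Comput.*
- V. Moulos (2021). Bicausal optimal transport for Markov chains via dynamic programming. *ISIT*.
- R. Raz (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.
- R. Raz and W. Zhan (2020). The random-query model and the memory-bounded coupon collector. *ITCS*.
- A. Strehl, L. Li, E. Wiewiora, J. Langford and M. Littman (2006). PAC model-free reinforcement learning. *ICML*.
- E. Verbin and W. Yu (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.
- A. Zhang, R. McAllister, R. Calandra, Y. Gal and S. Levine (2021). Learning invariant representations for reinforcement learning without reconstruction. *ICLR*.
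- Z. Zhang, Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## Appendix A Proof of Theorem 1

### A.1 Properties of the encoding

Let $\pi$ be the law of $\ell$ independent Dirichlet$(\kappa,\dots,\kappa)$ vectors. Raising the parameter at a symbol $\sigma$ by one multiplies the Dirichlet density by $q\,\theta_k(\sigma)$. Therefore

$$\frac{d\pi_a}{d\pi}(\theta)=\kappa+(1-\kappa)\,q\sum_{\xi:\ \sum_k\xi_k=a}\ \prod_k\theta_k(\xi_k)\ \in[\kappa,q]. \tag{2}$$

Any $\ell-1$ coordinates of $\xi'$ are independent and uniform. Consequently, *the law under $\pi_a$ of any proper subset of the shares does not depend on $a$.*

For a parameter $\theta$ and an observation $O$, define the operator $\Gamma f=\mathbb E[\,\mathbb E[f(\theta)|O]\,|\,\theta]$ on square-integrable functions of $\theta$. It is self-adjoint and positive semidefinite, and it fixes constants. It also satisfies

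$$\langle f,(I-\Gamma)f\rangle=\min_\psi\ \mathbb E\bigl(f(\theta)-\psi(O)\bigr)^2. \tag{3}$$

**Lemma 2.** *Let $\theta\sim\pi_a$, and let $O$ consist of a prescribed number, less than $p$, of independent draws from each share. These numbers may differ between shares. Then $\Gamma$ has norm at most $1-\kappa^2/p$ on functions of mean zero.*

*Proof.* First consider one Dirichlet$(\kappa,\dots,\kappa)$ vector $\theta$ and $s<p$ draws, with counts $(O_\sigma)$. We repeat the standard eigenvalue calculation (Khare and Zhou, 2009). Denote rising and falling factorials by overlined and underlined exponents. For a monomial $\theta^\alpha$ of degree $i$,

$$\mathbb E[\theta^\alpha|O]=\frac{\prod_\sigma(O_\sigma+\kappa)^{\overline{\alpha_\sigma}}}{(s+q\kappa)^{\overline i}},\qquad \mathbb E\Bigl[\prod_\sigma O_\sigma^{\underline{\alpha_\sigma}}\,\Big|\,\theta\Bigr]=s^{\underline i}\,\theta^\alpha .$$

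Thus $\Gamma\theta^\alpha$ equals $\bigl(s^{\underline i}/(s+q\kappa)^{\overline i}\bigr)\theta^\alpha$ plus a polynomial of lower degree. By self-adjointness, $\Gamma$ acts as this scalar on the polynomials of degree at most $i$ that are orthogonal to all lower degrees. Polynomials are dense, so the norm on mean-zero functions is $s/(s+q\kappa)\le1-q\kappa/p$. The last step uses $q\kappa\le1$.

Under $\pi$, the operator is a tensor product of $\ell$ such operators, and the same bound holds. We transfer it to $\pi_a$ by the comparison argument of Holley and Stroock (1987). By (2) and (3),

$$\min_\psi\mathbb E_{\pi_a}(f-\psi(O))^2\ \ge\ \kappa\min_\psi\mathbb E_{\pi}(f-\psi(O))^2\ \ge\ \frac{q\kappa^2}{p}\operatorname{Var}_\pi f\ \ge\ \frac{\kappa^2}{p}\operatorname{Var}_{\pi_a}f .$$

Applying (3) under $\pi_a$ gives the claim. ∎

Now fix $z$ and work in $L^2(\pi_z)$, treating each $\theta_j=(\theta_{j,1},\dots,\theta_{j,\ell})$ as one coordinate. For $V\subseteq[D]$, let $E_V$ be conditional expectation given $(\theta_j)_{j\in V}$. The Efron–Stein (1981) decomposition splits $L^2(\pi_z)$ into orthogonal components indexed by sets $U\subseteq[D]$. Component $U$ is the tensor product of the mean-zero functions in the coordinates of $U$ with the constants elsewhere. The orthogonal projection onto the components with $|U|\le R$ is

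$$\Pi=\sum_{|U|\le R}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}E_V=\sum_{|V|\le R}c_VE_V. \tag{4}$$

The operators $E_V$ depend on $z$, but the coefficients $c_V$ do not.

**Lemma 3.** *Let $\theta\sim\pi_z$, and let $O$ consist of a prescribed number, less than $p$, of draws from each share. Put $\eta=\kappa^2/p$. If $F(\theta)=\mathbb E[\psi(O)|\theta]$, then $\|(I-\Pi)F\|^2\le e^{-\eta R}\,\mathbb E\psi(O)^2$.*

*Proof.* The operator $\Gamma$ is a tensor product over $j$. It preserves each component $U$, and by Lemma 2 it has norm at most $(1-\eta)^{|U|}$ there. Let $f=(I-\Pi)F$. By Cauchy–Schwarz,

$$\|f\|^2=\mathbb E\bigl[\mathbb E[f|O]\,\psi(O)\bigr]\le\langle f,\Gamma f\rangle^{1/2}(\mathbb E\psi^2)^{1/2}\le e^{-\eta R/2}\,\|f\|\,(\mathbb E\psi^2)^{1/2}.\qquad∎$$

### A.2 Cutting the stream into blocks

If $N>D^2$, the theorem is immediate from $K\le D$. Otherwise, pad the stream with ignored samples to length $N'=\max\{N,D\}$. Put $B=\lfloor D^{1-4/\ell}\rfloor$, and cut the stream into $p=\lceil N'/B\rceil$ consecutive blocks of length at most $B$. Then

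$$D^{4/\ell}\le p\le\min\bigl\{D^2,\ 4D^{4/\ell}(1+N/D)\bigr\}. \tag{5}$$

Call the sequence of sampled indices $(j,k)$ *good* if

1. no block contains all of $(j,1),\dots,(j,\ell)$ for any $j$, and
2. every index occurs fewer than $p$ times in the whole stream.

By a union bound, the first condition fails with probability at most $pD(B/D)^\ell\le1/D$. The second fails with probability at most

$$D\ell\binom{N'}{p}D^{-p}\le D\ell\,\bigl(eD^{-4/\ell}\bigr)^p .$$

For large $D$, the sequence is therefore good with probability at least $0.99$. It is independent of $(z,\theta)$, and we fix a good sequence until the last step of the proof.

Let $\Phi_i(\theta)$ be the stochastic matrix describing the change of memory state during block $i$. The law of the memory after block $i$, given $\theta$, is the row vector

$$F_i(\theta)=F_0\,\Phi_1(\theta)\cdots\Phi_i(\theta).$$

Let $o$ be the vector of acceptance probabilities of the final memory states. The acceptance probability given $z$ is $\mathrm{acc}(z)=\mathbb E_{\pi_z}\langle F_p,o\rangle$.

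### A.3 Truncation at the block boundaries

Set $R=\lceil10pS/\eta\rceil$. For each $z$, applying $\Pi$ entrywise, define

$$\widetilde F_0=F_0,\qquad \widetilde F_i=\Pi(\widetilde F_{i-1}\Phi_i),\qquad \widetilde{\mathrm{acc}}(z)=\mathbb E_{\pi_z}\langle\widetilde F_p,o\rangle .$$

**Lemma 4.** *For every $z$, we have $|\widetilde{\mathrm{acc}}(z)-\mathrm{acc}(z)|\le0.02$.*

*Proof.* For vector-valued functions, write $\|F\|^2=\mathbb E_{\pi_z}\|F(\theta)\|_2^2$. Entry $u$ of $F_i$ equals $\mathbb E[\psi_u(O)|\theta]$, where $\psi_u(O)$ is the probability of memory state $u$ given the observations so far. Since $\sum_u\psi_u^2\le1$, Lemma 3 gives $\|(I-\Pi)F_i\|\le e^{-\eta R/2}$.

Every row vector $y$ satisfies $\|y\Phi_i\|_2\le\|y\Phi_i\|_1\le\|y\|_1\le2^{S/2}\|y\|_2$. Moreover,

$$\widetilde F_i-F_i=\Pi\bigl((\widetilde F_{i-1}-F_{i-1})\Phi_i\bigr)-(I-\Pi)F_i .$$

As $\Pi$ is a contraction,

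$$\|\widetilde F_i-F_i\|\le2^{S/2}\|\widetilde F_{i-1}-F_{i-1}\|+e^{-\eta R/2}.$$

Iterating and using $\|o\|_2\le2^{S/2}$, we obtain

$$|\widetilde{\mathrm{acc}}(z)-\mathrm{acc}(z)|\le p\,2^{pS/2}e^{-5pS}\le p\,e^{-4p}<0.02.\qquad∎$$

**Lemma 5.** *The function $\widetilde{\mathrm{acc}}$ is a linear combination of functions that each depend on at most $pR$ coordinates of $z$.*

*Proof.* Expand each of the $p$ projections using (4). The term indexed by $(V_1,\dots,V_p)$ is a coefficient independent of $z$ times

$$\mathbb E\bigl\langle F_0\,\Phi_1(\theta^{(1)})\cdots\Phi_p(\theta^{(p)}),\,o\bigr\rangle. \tag{6}$$

Here $\theta^{(p)}\sim\pi_z$, and $\theta^{(i)}$ is obtained from $\theta^{(i+1)}$ by independently redrawing each coordinate $j\notin V_i$ from $\pi_{z_j}$.

The sequences $(\theta_j^{(1)},\dots,\theta_j^{(p)})$ are independent across $j$, and the law of the $j$th depends on $z$ only through $z_j$. Suppose that $j\notin V_1\cup\dots\cup V_p$. Then its sequence consists of independent draws from $\pi_{z_j}$. By the first goodness condition, $\Phi_i$ depends only on a proper subset of the shares in $\theta_j^{(i)}$, and the law of that subset does not depend on $z_j$. Hence (6) depends only on the coordinates of $z$ in $V_1\cup\dots\cup V_p$. ∎

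### A.4 Completing the proof

Suppose that $pR\le K$. By Lemma 5, $\widetilde{\mathrm{acc}}$ has the same mean under $\mu_0$ and $\mu_1$. By Lemma 4, the means of $\mathrm{acc}$ differ by at most $0.04$. Averaging over all index sequences, the acceptance probabilities differ by at most $0.05$, contrary to the hypothesis. Therefore, using (5),

$$K<pR\le\frac{11p^3S}{\kappa^2}\le\frac{704\,D^{12/\ell}\,S\,(1+N/D)^3}{\kappa^2}.$$

This proves Theorem 1. ∎

## Appendix B Analysis of the two chains

### B.1 Proof of Lemma 1

The argument follows algebraic query lower bounds of Aaronson and Wigderson (2009) and Chiesa et al. (2017). Let $\mathcal C'$ consist of the polynomials on $G$ of degree less than $|A|$ in each variable. Restriction to $H$ is a bijection from $\mathcal C'$ onto all functions on $H$. A product of two elements of $\mathcal C'$ has total degree at most $2m(|A|-1)\le q-2$, so it lies in $\mathcal C$. In particular, $\mathcal C'\subseteq\mathcal C$ and $\lambda\neq0$.

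Likewise, $\mathcal Z'=(\mathcal C')^{\otimes2h}$ restricts bijectively onto the functions on $H^{2h}$, and products of two of its elements lie in $\mathcal Z$. Its dimension is $|H|^{2h}\ge Q^{2m-2}$.

Let $J\subset G^{2h}$ have fewer than $Q^{2m-2}$ elements. Some nonzero $f\in\mathcal Z'$ vanishes on $J$. Choose $j^*\in H^{2h}$ with $f(j^*)\ne0$, and let $f'\in\mathcal Z'$ equal $1/f(j^*)$ at $j^*$ and zero on the rest of $H^{2h}$. Then $z^*=ff'$ belongs to $\mathcal Z$, vanishes on $J$, and has $\Lambda(z^*)=1$. Translation by $z^*$ maps $\mu_0$ to $\mu_1$ and leaves the coordinates in $J$ unchanged. ∎

### B.2 Proof of Proposition 2(a) and (b)

Phase 1 uses $O(hQ^m)$ states, because $|G|$ and $|\mathcal C|$ are constants. There are $O(LQ^m)$ nodes, and $O(LQ^m)$ possible edges of the first chain. For fixed $l$, the map $\tau_{l,w}$ can change only one component of $u$, and which component does not depend on $w$. So $\tau_{l,w}(u)$ takes at most $|G|$ values as $w$ varies, and the second chain also has $O(LQ^m)$ possible edges. Phase 3 uses $O(hLQ^m)$ states. Since $hL=\ell h(q-1)^h=O(Q)$, part (a) follows.

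For part (b), take a sample $((v,u),k,\sigma)$. Run Phase 1 with the components of $v$ as the first $h$ displayed points. In Phase 2, choose the source edge at $u$ with probability $1/(qL+1)$. Otherwise, choose $s$ uniformly, choose $l$ uniformly subject to $k_l=k$, and use slot $(l,u,s)$ with the observed $\sigma$. All other choices use fresh randomness. Since $v$, $u$ and $k$ are independent and uniform, the resulting period has the correct law. ∎

### B.3 The sumcheck phase

Let $\mathcal D$ be the event that the chains display different points at some time in Phase 1.

**Lemma 6.** *Let $z\in\mathcal Z$. If $\Lambda(z)=0$, some bicausal coupling of Phase 1 has $\mathbb P[\mathcal D]=0$ and $b-a=z(v,w)$ almost surely. If $\Lambda(z)\neq0$, every bicausal coupling satisfies*

$$\mathbb P\bigl[\mathcal D\ \text{ or }\ b-a\ne z(v,w)\bigr]\ge(2/q)^{2h}.$$

*Proof.* Let $\alpha_i,\beta_i$ be the polynomials drawn by the two chains in round $i$, and let $a_i,b_i$ be their registers after that round. Let $g_i$ be the point displayed by the first chain. Define

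$$z_i(g_1,\dots,g_i)=\sum_{g'\in H^{2h-i}}z(g_1,\dots,g_i,g').$$

Then $z_0=\Lambda(z)$ and $z_{2h}=z$. The function $f_i=z_i(g_1,\dots,g_{i-1},\cdot)$ lies in $\mathcal C$, and $\lambda(f_i)=z_{i-1}(g_1,\dots,g_{i-1})$. Say that the registers are *correct* after round $i$ if $b_i-a_i=z_i(g_1,\dots,g_i)$.

If $\Lambda(z)=0$, they are correct initially. In each round, set $\beta_i=\alpha_i+f_i$ and display the same point in both chains. If the registers were correct, then $\beta_i$ is uniform on $\{\lambda=b_{i-1}\}$ given the past, and the registers remain correct. This gives the required coupling.

Now let $\Lambda(z)\ne0$, and take any bicausal coupling. Let $\mathcal E_i$ be the event that the displays differed in one of the first $i$ rounds or the registers are incorrect after round $i$. The event $\mathcal E_0$ is certain. Condition on a joint history up to time $2i-1$ in which $\mathcal E_{i-1}$ holds.

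If the displays have already differed, $\mathcal E_i$ holds. Otherwise $\lambda(\beta_i-\alpha_i-f_i)\ne0$, so $\beta_i-\alpha_i-f_i$ is a nonzero polynomial of degree at most $q-2$. By bicausality, $g_i$ is conditionally uniform. By the Schwartz–Zippel bound, the polynomial is nonzero at $g_i$ with probability at least $2/q$. In that case, either the second chain displays a different point or the new registers are incorrect.

Thus $\mathbb P[\mathcal E_i]\ge(2/q)\,\mathbb P[\mathcal E_{i-1}]$. Outside $\mathcal D$ we have $(v,w)=(g_1,\dots,g_{2h})$, so $\mathcal E_{2h}$ is the event in the statement. ∎

### B.4 The transport phase

Let $W_\theta(v,a,w,b)$ be the smallest probability, over bicausal couplings of Phase 2, that the chains end at different nodes. Fix $z$ and $\xi$ as in Proposition 2(c). Let $\mathrm{err}(v)$ be the average of $1-\theta_{(v,u),k}(\xi_{(v,u),k})$ over $u$ and $k$. The next lemma represents sums by paths in a layered graph, a device familiar from streaming lower bounds (Verbin and Yu, 2011).

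**Lemma 7.** *If $b-a=z(v,w)$, then $|W_\theta-\frac12|\le\mathrm{err}(v)$. Otherwise, $W_\theta\ge\frac12+\frac1{2(qL+1)}-\mathrm{err}(v)$.*

*Proof.* An edge of the first chain and an edge of the second join different pairs of layers, so they share at most one node. Given the two edges, the least probability of choosing different endpoints is $1/2$ if they meet and $1$ otherwise. Hence $W_\theta$ is the optimal-transport cost between the two edge distributions for this cost function.

Replacing every $\theta_{j,k}$ by the point mass at $\xi_{j,k}$ changes the first edge distribution by at most $\mathrm{err}(v)$ in total variation. It therefore changes $W_\theta$ by at most that amount, and it suffices to treat point masses. Each chain is then uniform on a set of $(qL+1)Q^m$ edges.

Ignore the sources and sinks for the moment. The other edges form a perfect matching between each pair of consecutive layers from $1$ to $2L+1$. Their union consists of $qQ^m$ disjoint paths of length $2L$. Along each path, the edges alternate between the chains, starting with the second chain.

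Every position in $G^h$ can be written as $w+t_0\odot e$ for some $e\in G^h$. The path starting at $(1,w+t_0\odot e,s)$ has position $w+t_l\odot e$ in layers $2l$ and $2l+1$. Its last node therefore has third coordinate

$$s+\sum_{l=1}^L\xi_{(v,\,w+t_l\odot e),\,k_l}=s+\sum_{t\in(\mathbb F_q^*)^h}z(v,w+t\odot e). \tag{7}$$

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Thus every $\alpha\in\mathcal C$ satisfies

$$\sum_{t\in\mathbb F_q^*}\alpha(g+tg')=-\alpha(g)\qquad(g,g'\in G),$$

which is the usual interpolation along a line (Beaver and Feigenbaum, 1990). Apply this identity in each of the last $h$ arguments of $z$. Since $h$ is even, (7) equals $s+z(v,w)$.

A source is attached to each of the $Q^m$ paths with $s=a$. A sink is attached to each of the $Q^m$ paths with $s+z(v,w)=b$.

If $b-a=z(v,w)$, these are the same paths. Every component is then an alternating path with an even number of edges. Pairing consecutive edges gives a coupling in which the two edges always meet, so $W_\theta=1/2$.

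Otherwise, no path has both a source and a sink. Each component with a source contains $L+1$ edges of the first chain and $L$ of the second. The union of these components has probability larger by $1/(qL+1)$ under the first edge distribution than under the second. In any coupling, the two edges are therefore disjoint with at least this probability. Hence $W_\theta\ge\frac12+\frac1{2(qL+1)}$. ∎

### B.5 Proof of Proposition 2(c)

Define

$$\omega_0=\rho\,\gamma^{T-1}\,\frac{2(q-1)}{q^2},\qquad \omega=\frac{1-\gamma}{1-\gamma^T}\,\omega_0,\qquad \zeta=\frac{(2/q)^{2h}}{2(qL+1)} .$$

Since $\gamma^6\ge1/q$ and $L\le\ell Q$, we have $\omega=\Omega(Q^{-1})$ and $\zeta=\Omega(Q^{-3})$.

Consider Phase 3, conditionally on the past. If the nodes are equal, displaying the same points gives cost zero. If they differ, their names $\chi,\chi'$ are linearly independent, because they are distinct and both have first coordinate $1$. The sequence $g\in G^{2h}$ displayed by the first chain is uniform. Hence exactly one of $\langle g,\chi\rangle$ and $\langle g,\chi'\rangle$ vanishes with probability $2(q-1)/q^2$.

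On this event, either the displays differ at some time or the final rewards differ. In both cases the discounted cost is at least $\rho\gamma^{T-1}$. For distinct nodes, the expected cost of Phase 3 is thus at least $\omega_0$, with equality when the displays agree.

Both chains restart every $T$ steps. So $d_\gamma$ equals $(1-\gamma)/(1-\gamma^T)$ times the least expected discounted cost of one period. Under every coupling, $v$ is uniform and $\mathbb E[\mathrm{err}(v)]=\mathrm{err}$.

If $\Lambda(z)=0$, use the coupling of Lemma 6 in Phase 1, an optimal coupling in Phase 2, and equal displays in Phase 3. By Lemma 7, the expected cost of the period is $\omega_0\,\mathbb E W_\theta\le\omega_0(\frac12+\mathrm{err})$.

If $\Lambda(z)\ne0$, take any bicausal coupling. On $\mathcal D$, Phase 1 costs at least $\rho\gamma^{T-1}\ge\omega_0$. By Lemmas 6 and 7, the expected cost of the period is at least

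$$\omega_0\bigl(\mathbb P[\mathcal D]+\mathbb EW_\theta\bigr)\ \ge\ \omega_0\Bigl(\frac12+\frac{\mathbb P[\mathcal D]+\mathbb P[b-a\ne z(v,w)]}{2(qL+1)}-\mathrm{err}\Bigr)\ \ge\ \omega_0\Bigl(\frac12+\zeta-\mathrm{err}\Bigr).$$

Multiplying both bounds by $(1-\gamma)/(1-\gamma^T)$ completes the proof. ∎

## Appendix C Proof of Proposition 1

Write $\mathrm{OT}_V$ for the optimal-transport cost with cost function $V$. By dynamic programming (Moulos, 2021; Calo et al., 2024), $d_\gamma=V(x_0,y_0)$, where $V:\mathcal X\times\mathcal Y\to[0,1]$ is the unique solution of

$$V(x,y)=(1-\gamma)c(x,y)+\gamma\,\mathrm{OT}_V\bigl(P_{\mathcal X}(\cdot|x),P_{\mathcal Y}(\cdot|y)\bigr).$$

Let $\widehat\nu_{\mathcal X}$ be the empirical distribution of the transitions. Let $\widehat P_{\mathcal X}$ be its conditional kernel, defined arbitrarily at unvisited states. Let $\widehat V$ solve the equation with only $P_{\mathcal X}$ replaced by $\widehat P_{\mathcal X}$. Put

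$$u(x)=\max_y|V(x,y)-\widehat V(x,y)|,\qquad \epsilon(x)=\mathrm{TV}\bigl(P_{\mathcal X}(\cdot|x),\widehat P_{\mathcal X}(\cdot|x)\bigr).$$

Changing first the cost and then the marginal in the transport problem gives

$$u(x)\le\gamma\sum_{x'}P_{\mathcal X}(x'|x)\,u(x')+\gamma\,\epsilon(x).$$

Iterating yields $u(x_0)\le(1-\gamma)^{-1}\sum_x\nu_{\mathcal X}(x)\epsilon(x)$, where $\nu_{\mathcal X}(x)=\sum_{x'}\nu_{\mathcal X}(x,x')$. By the triangle inequality,

$$2\nu_{\mathcal X}(x)\epsilon(x)\le\|\nu_{\mathcal X}(x,\cdot)-\widehat\nu_{\mathcal X}(x,\cdot)\|_1+|\nu_{\mathcal X}(x)-\widehat\nu_{\mathcal X}(x)| .$$

Hence $u(x_0)\le\|\nu_{\mathcal X}-\widehat\nu_{\mathcal X}\|_1/(1-\gamma)$, whatever the second chain is. Now replace the second kernel in the same way. Each occupancy measure has at most $n^2$ atoms, so each has expected $\ell_1$ estimation error at most $n/\sqrt N$. The expected error in the distance is therefore at most $2n/((1-\gamma)\sqrt N)\le\varepsilon/3$, and Markov's inequality finishes the proof. ∎
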